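\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ox}{\otimes}
\newcommand{\one}{\mathbf{1}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\sn}[2]{\|#1\|_{(#2)}}

\begin{document}

\title{Rate-Dependent Size Bounds for the Classical and the
Fully Quantum Information Bottleneck Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The information bottleneck function measures how much information about a
label $Y$ can be kept by a representation $W$ of the data $X$ whose rate is
at most $R$. Hirche and Winter showed that, for classical data, it can be
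approximated by representations whose size depends only on the number $d$
of labels and on the error $\delta$. Their bound is exponential in $d$, and
Wolff et al.\ recently proved that for quantum data no bound in terms of $d$
and $\delta$ exists. We remove both limitations by letting the bound depend
on the rate. For classical data and fixed $0<\delta<R$, the required
alphabet size is $d^{R/\delta-1+o(1)}$, with matching upper and lower
bounds. When $X$, $Y$ and $W$ are all quantum, we prove that the dimension
of $W$ can be bounded in terms of $d$, $R$ and $\delta$ alone, however large
$X$ is. This bound is not explicit, but the encoder can at the same time be
made to pass through a memory of
$O\bigl(\frac{R+1}{\delta}\log d\,\log\frac d\delta\bigr)$ qubits, and
$\Omega(R/\delta)$ qubits are needed already for $d=2$. The rate constraint
is met exactly throughout.
\end{abstract}

\section{Introduction}
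\label{sec:intro}
Let $X$ be a random variable describing some data, and let $Y$ be a label
with $d\geq2$ possible values. The information bottleneck
function~\cite{TPB} of the source $P_{XY}$ is
\[
  I_{XY}(R):=\max\{I(Y:W): I(X:W)\leq R\},
\]
where the maximum runs over Markov chains $Y-X-W$. We call $P_{W|X}$ an
\emph{encoder}, $I(X:W)$ its \emph{rate} and $I(Y:W)$ its \emph{relevance}.
We write $I_{XY}(R,N)$ for the maximum over encoders with at most $N$ output
letters.

An exact optimum can require $|\mathcal X|+1$ letters~\cite{WW,BAC}, which
is far too many for realistic data. Hirche and Winter~\cite{HW} proved that
the size of $X$ is irrelevant for approximation: with $N=(2/\epsilon)^d$
letters, the loss $I_{XY}(R)-I_{XY}(R,N)$ is $O(\epsilon\log(d/\epsilon))$.
They obtained the same for a quantum label with $N=(3/\epsilon)^{2d^2}$, and
asked for dimension bounds when all three systems are quantum.

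The classical estimate can be sharpened using results on channel degrading,
because merging letters of $W$ never raises the rate. Kartowsky and
Tal~\cite{KT} give a loss of order $N^{-2/(d-1)}$ for fixed $d$, and the
prefactor was improved in~\cite{BNOP,Tang,ATP}. For a fixed small loss,
these guarantees still need $N$ exponential in $d$.

Recent results on the quantum question are mostly negative. Wolff,
Christandl, Durhuus, Hirche and Winter~\cite{WCDHW} found states with a
qubit label that lose a constant amount of mutual information whenever the
dimension of the data is halved. Song and Zong~\cite{SZ} did the same with a
classical bit as the label. This excludes any dimension bound that depends
only on $d$ and the error. Building on~\cite{AS}, it is also shown
in~\cite{WCDHW} that the exact optimum need not be attained in any finite
dimension. On the positive side, Stav~\cite[Cor.~7]{Stav} showed by
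compactness that a quantum $W$ of bounded dimension is nearly optimal when
$X$ ranges over a fixed classical alphabet. That bound depends on the
alphabet of $X$.

These size bounds make no use of the rate, and the incompressible states
concern rates that grow with the size of $X$. It is therefore natural to ask
how large $W$ must be at a given rate $R$ and loss $\delta$. We address this
by
\begin{enumerate}
  \item proving, for classical data and a classical or quantum label, that
        the loss is at most
        \[
          \frac{R\log d}{\log(Nd)}
          +O\!\left(\frac{(R+1)\log\log(Nd)}{\log N}\right)
        \]
        (Theorem~\ref{thm:classical});
  \item showing that the first term is sharp, so that for fixed
        $0<\delta<R$ the required alphabet size is $d^{R/\delta-1+o(1)}$
        (Corollary~\ref{cor:exponent}); and
  \item proving a dimension bound for the fully quantum problem that
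        depends only on $d$, $R$ and $\delta$ (Theorem~\ref{thm:quantum}).
\end{enumerate}
The classical results concern large label sets. For fixed $d$ and
$\delta\to0$, the degrading bounds remain the better estimate.

In the quantum case we do not compress a given representation. We replace
the way in which $Y$ is predicted from $W$ by one from a finite list, the
same for all sources, and then construct a new encoder for it. The list
comes from a compactness argument, so we obtain no formula for the dimension
of $W$. We do obtain an explicit bound, quasi-polynomial in $d$, on the
dimension of a memory through which the encoder passes. For a qubit label
its exponent is optimal up to a factor $O(\log(1/\delta))$.

Throughout, all systems are finite, logarithms are natural, $h$ is the
binary entropy, and $O(\cdot)$ hides only absolute constants. We use the
continuity bound of~\cite{Winter}: for two states at trace distance $t$, the
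values of $H(Y|W)$ differ by at most
\begin{equation}
  \label{eq:g}
  g(t):=2t\log d+(1+t)\,h\!\left(\tfrac{t}{1+t}\right).
\end{equation}
The function $g$ is increasing and concave on $[0,\infty)$, and $g(0)=0$.

\section{Approximation via sampling and binning}
\label{sec:tools}
In this section and the next, $X$ and $W$ are classical. The label is
produced from $X$ by a fixed channel, and may be a $d$-dimensional quantum
system. A \emph{random encoder} is a probability distribution over encoders.
Its expected rate and relevance are the averages of those of its
realizations.

We need two ways of reducing an alphabet. The first applies when $W$ never
reveals much about $X$. It is a form of Wyner's soft covering
argument~\cite{Wyner,Cuff}.

\begin{lemma}
  \label{lem:sampling}
  Suppose that the law $Q$ of $(X,W)$ satisfies $Q(x,w)\leq T\,p(x)r(w)$
  for some probability distributions $p$ and $r$. For every $n$ there is a
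  random encoder $X\to U$ with $n$ letters such that
  \begin{align*}
    \EE\,I(X:U)&\leq I(X:W),\\
    \EE\,I(Y:U)&\geq I(Y:W)-g\bigl(\sqrt{T/n}\bigr).
  \end{align*}
\end{lemma}
\begin{proof}
Draw $w_1,\dots,w_n$ independently from $Q_W$. For a fixed draw, let $U$ be
uniform on $[n]$ and let $\widetilde X$ have conditional law $Q(\cdot|w_U)$.
The law $\widetilde Q(x)=\frac1n\sum_iQ(x|w_i)$ of $\widetilde X$ has mean
$Q_X(x)$, and
\[
  \sum_x\frac{\operatorname{Var}\widetilde Q(x)}{p(x)}
  \leq\frac1n\sum_{x,w}\frac{Q(x,w)Q(x|w)}{p(x)}\leq\frac Tn .
\]
By Cauchy--Schwarz, $t:=\frac12\|\widetilde Q-Q_X\|_1$ satisfies
$\EE\,t\leq\sqrt{T/n}$.

Generate $X\sim Q_X$ from $\widetilde X$ so that
$\Pr\{X\neq\widetilde X\}=t$, and take the resulting $P_{U|X}$ as the
encoder. Since $X-\widetilde X-U$ is a Markov chain,
\[
  I(X:U)\leq I(\widetilde X:U)
  \leq\frac1n\sum_iD\bigl(Q(\cdot|w_i)\,\|\,Q_X\bigr),
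\]
and the right side has mean $I(X:W)$. Let $\widetilde Y$ be the label
produced from $\widetilde X$. Then $\EE\,H(\widetilde Y|U)=H(Y|W)$, and the
states of $YU$ and $\widetilde YU$ are within trace distance $t$. The second
claim follows from~\eqref{eq:g} and Jensen's inequality.
\end{proof}

The second method works for any encoder, but wastes some rate. It rests on
the strong functional representation lemma of Li and El Gamal~\cite{LE}:
for any pair $(X,W)$, one can write $W=f(X,Z)$ with $Z$ independent of $X$
and
\begin{equation}
  \label{eq:sfrl}
  H(W|Z)\leq S:=I(X:W)+\log\bigl(1+I(X:W)\bigr)+4 .
\end{equation}
(They state this in bits, which implies the version in nats.)

\begin{lemma}
  \label{lem:binning}
  Let $n\geq2$ and $\theta=\log d/\log(nd)$. For every pair $(X,W)$ there
  is a random encoder $X\to U$ with $n+1$ letters such that
  $\EE\,I(X:U)\leq S$ and
  \[
    \EE\,I(Y:U)\geq I(Y:W)-\theta S-\log(2+2\log d).
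  \]
\end{lemma}
\begin{proof}
Take $Z$ as in~\eqref{eq:sfrl}, independent of $XY$, so that
$I(Y:W|Z)=I(Y:WZ)\geq I(Y:W)$. Fix a value $z$. Number the values of
$f(X,z)$ as $1,2,\dots$ in order of decreasing probability, and call the
resulting variable $J$. Since $\Pr\{J=j\}\leq1/j$, we have
$\EE\log J\leq H(J)$. Put $U=J\bmod n$ if $J\leq nd$, and $U=*$ otherwise.
The rate of this encoder is at most $H(J)$.

When $U=*$ we have $\log d\leq\theta\log J$, and therefore
\[
  I(Y:J|U=*)\leq\log d\leq\theta\,\EE[\log J|U=*].
\]
Given $U=u\neq*$, the index $J$ is determined by
$J'=\lceil J/n\rceil\in[d]$. Comparison with the distribution on $[d]$
proportional to $1/j$ gives
\begin{align*}
  I(Y:J|U=u)&\leq H(J'|U=u)\\
            &\leq\EE[\log J'|U=u]+\log(1+\log d).
\end{align*}
For $J\leq nd$ we have $J/n\leq J^\theta$, and so $J'\leq2J^\theta$.
Averaging over $U$ yields
\[
  I(Y:J)-I(Y:U)\leq\theta H(J)+\log(2+2\log d).
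\]
It remains to average over $z$.
\end{proof}

\section{Application to the classical\protect\\ information bottleneck function}
\label{sec:classical}
We first remove the randomness of the encoder, together with any excess in
its rate.

\begin{lemma}
  \label{lem:derandomize}
  If a random encoder with $M$ letters has expected relevance $v$ and
  expected rate $R'\leq R+\zeta$, where $\zeta\geq0$, then
  $I_{XY}(R,3M)\geq v-\zeta$.
\end{lemma}
\begin{proof}
The convex hull of the rate--relevance pairs of $M$-letter encoders contains
$(R',v)$ and $(0,0)$. If $R'>R$, multiply $(R',v)$ by $R/R'$. Data
processing gives $v\leq R'$, so this lowers $v$ by at most $\zeta$. By
Carath\'eodory's theorem, the resulting point is a convex combination of the
pairs of three encoders. It is achieved by choosing one of them
independently of $X$ and including the choice in the output.
\end{proof}

To prove the classical bound, we split an optimal encoder according to the
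size of its likelihood ratio, as in the classical substate
theorem~\cite{JRS}. The part with a small ratio is sampled. The remaining
part is binned, and it is so rare that the rate wasted on it is negligible.

\begin{theorem}
  \label{thm:classical}
  There is an absolute constant $C$ such that, for every source with
  classical $X$ and classical or quantum $Y$, all $R\geq0$ and all
  $N\geq2$,
  \begin{multline*}
    0\leq I_{XY}(R)-I_{XY}(R,N)\\
    \leq\frac{R\log d}{\log(Nd)}+C\,\frac{(R+1)\log\log(Nd)}{\log N}.
  \end{multline*}
\end{theorem}
\begin{proof}
Write $\kappa=(R+1)\log\log(Nd)/\log N$. The loss never exceeds $R$, and
$R=O(\kappa)$ if $N$ is below an absolute constant or below $(\log d)^8$. We
may therefore assume that $N$ is large and $\log d\leq N^{1/8}$. Put
$n=\lfloor(N-3)/6\rfloor$.

Let $W$ be optimal at rate $R$, and let
$\ell=P_{XW}/(P_XP_W)$. Let $B$ be the indicator of the event
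$\ell(X,W)>\sqrt n$, and let $\eta=\Pr\{B=1\}$. Since
$-\ell\log\ell\leq1$, the positive part of $\log\ell(X,W)$ has mean at most
$R+1$. Hence
\begin{equation}
  \label{eq:eta}
  \eta\leq\frac{2(R+1)}{\log n}.
\end{equation}
For $L\geq1$ and $a\geq0$ one has $h(\eta)\leq\eta\log L+1/L$ and
$\log(1+a)\leq\log L+a/L$. We use both with $L=\log n$. The first gives
$h(\eta)=O(\kappa)$. With $R_i=I(X:W|B=i)$, it follows that
\begin{equation}
  \label{eq:split}
  (1-\eta)R_0+\eta R_1\leq I(X:WB)\leq R+O(\kappa).
\end{equation}
The middle term is at most $R+h(\eta)$, so $\eta R_1\leq R+1$. The second
inequality then shows that $S=R_1+\log(1+R_1)+4$ satisfies
\begin{equation}
  \label{eq:S}
  \eta S\leq\eta R_1+O(\kappa).
\end{equation}

Conditioning on $B$ preserves the Markov chain $Y-X-W$ and the channel from
$X$ to $Y$. Apply Lemma~\ref{lem:sampling} to the law given $B=0$, with
$p=P_X$, $r=P_W$ and $T=\sqrt n/(1-\eta)$. Apply Lemma~\ref{lem:binning} to
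the law given $B=1$. A case of probability zero is omitted. The new encoder
draws $B$ from $P_{B|X}$, runs the corresponding encoder to obtain $U$, and
outputs $(B,U)$. It has $2n+1$ letters. By~\eqref{eq:split}
and~\eqref{eq:S}, its expected rate is at most
\[
  h(\eta)+(1-\eta)R_0+\eta S\leq R+O(\kappa).
\]
Since $I(Y:W)\leq I(Y:B)+I(Y:W|B)$, its expected relevance falls short of
$I(Y:W)$ by at most
\[
  (1-\eta)\,g\bigl(\sqrt{T/n}\bigr)+\theta\eta S+\eta\log(2+2\log d).
\]
By concavity the first term is at most $g(n^{-1/4})$, which is $O(1/\log N)$
because $\log d\leq N^{1/8}$. The third is $O(\kappa)$ by~\eqref{eq:eta}.
The second is at most $\theta R+O(\kappa)$, and
$\theta\leq\log d/\log(Nd)+O(1/\log N)$. As $3(2n+1)\leq N$,
Lemma~\ref{lem:derandomize} completes the proof.
\end{proof}

\subsection{Examples}
If each object has a single label, $d$ letters are enough to keep all of
$I(X:Y)$, as noted in~\cite{HW}. The worst case for
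Theorem~\ref{thm:classical} is reached when a rare class of objects has
logarithmically many possible labels each. We assign these labels at random,
as in the standard construction of extractors~\cite{RT}.

\begin{lemma}
  \label{lem:example}
  Fix $R,\alpha>0$. As $d\to\infty$, there are classical sources with
  \[
    I_{XY}(R)-I_{XY}(R,\lfloor d^\alpha\rfloor)\geq\frac{R}{1+\alpha}-o(1).
  \]
\end{lemma}
\begin{proof}
Put $N=\lfloor d^\alpha\rfloor$, $\gamma=(\log d)^{-1/2}$,
$L=4^{1/\gamma}$, $M=\lceil Nd/\gamma\rceil$ and
$k=\lceil\log_2M\rceil+2$. Give each $x\in[M]$ a list of $k$ independent
uniform labels. For a set $F\subset[d]$ with $|F|\leq d/L$, call $x$
\emph{$F$-heavy} if at least $\gamma k$ entries of its list lie in $F$. This
has probability at most $2^kL^{-\gamma k}=2^{-k}\leq1/(4M)$. The probability
that some such $F$ has $d$ heavy points is thus at most
$2^dM^d(4M)^{-d}<1$. Fix lists for which this does not happen.

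First let $X$ be uniform on $[M]$, and let $Y$ be a uniform entry of its
list. For an encoder with $N$ letters, the sets
$F_w=\{y:P(y|w)\geq L/d\}$ have size at most $d/L$. At most
$Nd\leq\gamma M$ points are heavy for one of them, so
$\Pr\{Y\in F_W\}\leq2\gamma$. Consequently
\begin{align}
  H(Y|W)-H(Y|X)&\geq(1-2\gamma)\log(d/L)-\log k\nonumber\\
               &=(1-o(1))\log d.\label{eq:extractor}
\end{align}

Now use this source with probability $\eta$, and otherwise set $X=0$ and
$Y=1$. For large $d$ we can choose $\eta$ so that
$H(X)=h(\eta)+\eta\log M=R$. Then $I_{XY}(R)=I(X:Y)$ and
$\eta\log d\to R/(1+\alpha)$. Conditioning on whether $X=0$ can only lower
$H(Y|W)$. By~\eqref{eq:extractor}, every $N$-letter encoder therefore loses
at least $(1-o(1))\eta\log d$.
\end{proof}

\begin{corollary}
  \label{cor:exponent}
  Fix $0<\delta<R$. The least $N$ such that
  $I_{XY}(R)\leq I_{XY}(R,N)+\delta$ for all sources with $d$ labels is
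  \[
    N=d^{\,R/\delta-1+o(1)}\qquad(d\to\infty).
  \]
  The same holds for $d$-dimensional quantum labels.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:classical} and Lemma~\ref{lem:example}, the worst-case
loss with $\lfloor d^\alpha\rfloor$ letters tends to $R/(1+\alpha)$ for each
$\alpha>0$. This limit decreases strictly in $\alpha$ and equals $\delta$ at
$\alpha=R/\delta-1$.
\end{proof}

\section{Fully quantum setting}
\label{sec:quantum}
Now let $\rho_{XY}$ be a quantum state with $\dim Y=d$, and let $\psi_{XYE}$
be a purification. A channel from $X$ to $W$ turns $\psi$ into a state
$\omega_{YEW}$. The quantum information bottleneck
function~\cite{GS,Salek}, in the form given in~\cite{DHW}, is
\[
  I^q_{XY}(R):=\sup\{I(Y:W)_\omega: I(YE:W)_\omega\leq R\},
\]
where $W$ may have any finite dimension.

We may assume $\rho_X>0$. Let $A\subset Y\ox E$ be the support of the
marginal $\psi_{YE}$, and write $\rho_A>0$ for that marginal. Every channel
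produces an \emph{extension}, that is, a state $\omega_{AW}$ with
$\omega_A=\rho_A$. Conversely, every extension comes from a channel, because
any purification of it is obtained from $\psi$ by an isometry on $X$. We can
thus optimize over extensions.

We begin by making the objective linear, as in the classical alternating
algorithm~\cite{TPB}. Fix $0<\epsilon\leq\frac12$ and put
$b=\log(d/\epsilon)$. A \emph{decoder} is a state $\sigma_{YW}$, with $W$ of
any finite dimension, such that $\sigma_W>0$ and
$\sigma_{YW}\geq\frac\epsilon d\one\ox\sigma_W$. For a decoder, define
\[
  K_\sigma=\log\sigma_{YW}-\one\ox\log\sigma_W,
\]
and let $V_\sigma$ be the compression of $K_\sigma\ox\one_E$ to $A\ox W$.
Then $\tr\omega V_\sigma=\tr\omega_{YW}K_\sigma$ for every extension.

\begin{lemma}
  \label{lem:decoder}
  \emph{(i)} For every decoder $\sigma$ and extension $\omega$ on the same
  $W$,
  \[
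    I(Y:W)_\omega\geq H(Y)+\tr\omega V_\sigma .
  \]
  \emph{(ii)} If $\omega_W>0$, there is a decoder with $\sigma_W=\omega_W$
  for which the two sides differ by at most $2\epsilon$.

  \noindent\emph{(iii)} We have $\|V_\sigma\|\leq b$ and
  $V_\sigma=\sum_{j=1}^{d^2}a_j\ox k_j$, with $\|a_j\|\leq1$ and
  $\|k_j\|\leq b$. The $a_j$ depend only on the source, and the $k_j$ only
  on $\sigma$.
\end{lemma}
\begin{proof}
The difference of the two sides in (i) is
$D(\omega_{YW}\|\sigma_{YW})-D(\omega_W\|\sigma_W)$, which is nonnegative by
data processing. For
$\sigma=(1-\epsilon)\omega_{YW}+\frac\epsilon d\one\ox\omega_W$ it is at
most $-\log(1-\epsilon)\leq2\epsilon$, proving (ii).

Let $P_1,\dots,P_{d^2}$ be the Weyl unitaries on $Y$. They include the
identity and satisfy $\sum_jP_j\sigma P_j^\dagger=d\,\one\ox\sigma_W$. Hence
\[
  \tfrac\epsilon d\,\one\ox\sigma_W\leq\sigma_{YW}\leq d\,\one\ox\sigma_W,
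\]
and operator monotonicity of the logarithm gives $\|K_\sigma\|\leq b$.
Expand $K_\sigma=\sum_jP_j\ox k_j$ with
$k_j=\frac1d\tr_Y(P_j^\dagger K_\sigma)$. The normalized partial trace
contracts the operator norm, so $\|k_j\|\leq b$. Finally, let $a_j$ be the
compression of $P_j\ox\one_E$ to $A$.
\end{proof}

For a fixed decoder, the best encoders are Gibbs states; compare the
self-consistent equations in~\cite{TPB,GS,Salek}. Given a state $\tau>0$ on
$A$ and $\beta\geq0$, consider
\begin{equation}
  \label{eq:gibbs}
  \omega^*=\frac{\exp\bigl(\log(\tau\ox\sigma_W)+\beta V_\sigma\bigr)}
                {Z_\sigma(\tau,\beta)},
\end{equation}
where $Z_\sigma(\tau,\beta)$ is the trace of the numerator. Since
$\|V_\sigma\|\leq b$, we have $Z_\sigma\geq e^{-\beta b}$. For every
extension $\omega$, the inequality $D(\omega\|\omega^*)\geq0$ reads
\begin{multline}
  \label{eq:variational}
  \beta\tr\omega V_\sigma-D(\omega\|\rho_A\ox\sigma_W)\\
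  \leq\log Z_\sigma(\tau,\beta)+D(\rho_A\|\tau),
\end{multline}
with equality if $\omega=\omega^*$.

\begin{lemma}
  \label{lem:gibbs}
  For every source, decoder $\sigma$ and $R,\beta_0>0$, there are $\tau$
  and $\beta\in(0,\beta_0]$ such that $\omega^*$ is an extension and
  $D(\omega^*\|\rho_A\ox\sigma_W)\leq R$, with equality unless
  $\beta=\beta_0$.
\end{lemma}
\begin{proof}
The left side of~\eqref{eq:variational} is the entropy of $\omega$ plus a
linear function. It is strictly concave in $\omega$ and jointly continuous
in $(\omega,\beta)$. On the compact convex set of extensions it therefore
has a unique maximizer $\omega_\beta$, which is continuous in $\beta$, and
$\omega_0=\rho_A\ox\sigma_W>0$. Each $\omega_\beta$ is positive definite,
since otherwise moving towards $\omega_0$ would increase the entropy with
infinite slope.

By stationarity, $\log\omega_\beta-\one\ox\log\sigma_W-\beta V_\sigma$ is
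orthogonal to all Hermitian operators whose partial trace over $W$ vanishes.
It thus equals $G\ox\one$ for a Hermitian $G$, and $\omega_\beta$ has the
form~\eqref{eq:gibbs} with $\tau=e^G/\tr e^G$. The function
$D(\omega_\beta\|\rho_A\ox\sigma_W)$ is continuous and vanishes at
$\beta=0$. Take a $\beta\leq\beta_0$ at which it equals $R$, or
$\beta=\beta_0$ if there is none.
\end{proof}

The decoder enters the right side of~\eqref{eq:variational} only through its
partition function. The central step is that, up to a small error, only
finitely many such functions exist, even though $A$ and $W$ both have
unbounded dimension. Taking the largest dimension in a finite net follows
Stav~\cite{Stav}, whose net consists of information curves on a fixed input
alphabet. Ours consists of imaginary-time correlation functions of the
decoder, which do not involve the input at all.

We use the Dyson series
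\begin{equation}
  \label{eq:dyson}
  e^{L+V}=\sum_{n\geq0}\int_{\Delta_n}
          e^{t_0L}Ve^{t_1L}\cdots Ve^{t_nL}\,dt,
\end{equation}
where $\Delta_n=\{(t_0,\dots,t_n):t_i\geq0,\ \sum_it_i=1\}$ carries the
measure $dt_1\cdots dt_n$, of total mass $1/n!$. Its terms are estimated by
H\"older's inequality for Schatten norms. For a state $\pi>0$, $q\geq1$,
and complex $t_i$ with nonnegative real parts and sum $1$, it gives
\begin{equation}
  \label{eq:holder}
  \bigl\|\pi^{t_0/q}F_1\pi^{t_1/q}\cdots F_n\pi^{t_n/q}\bigr\|_q
  \leq\prod_{i=1}^n\|F_i\| .
\end{equation}

\begin{lemma}
  \label{lem:net}
  There is a finite list of decoders, depending only on $d$, $\epsilon$ and
  $\beta_0$, with the following property. For every decoder $\sigma$, some
  $\sigma'$ in the list satisfies
  \[
    \bigl|\log Z_\sigma(\tau,\beta)-\log Z_{\sigma'}(\tau,\beta)\bigr|
    \leq\beta\epsilon
  \]
  simultaneously for all sources, all $\tau$ and all $\beta\in[0,\beta_0]$.
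\end{lemma}
\begin{proof}
For a word $\mathbf j=(j_1,\dots,j_n)\in[d^2]^n$, put
\begin{align*}
  f_{\mathbf j}(t)&=\tr\bigl(\tau^{t_0}a_{j_1}\tau^{t_1}\cdots
                     a_{j_n}\tau^{t_n}\bigr),\\
  c^\sigma_{\mathbf j}(t)&=\tr\bigl(\sigma_W^{t_0}k_{j_1}\sigma_W^{t_1}\cdots
                     k_{j_n}\sigma_W^{t_n}\bigr).
\end{align*}
By~\eqref{eq:holder}, $|f_{\mathbf j}|\leq1$ and
$|c^\sigma_{\mathbf j}|\leq b^n$. Lemma~\ref{lem:decoder}(iii)
and~\eqref{eq:dyson} give
\begin{equation}
  \label{eq:Zseries}
  Z_\sigma(\tau,\beta)=1+\sum_{n\geq1}\beta^n\!\sum_{\mathbf j\in[d^2]^n}
  \int_{\Delta_n}f_{\mathbf j}\,c^\sigma_{\mathbf j}\,dt .
\end{equation}
Define a pseudometric on decoders by
\[
  \dist(\sigma,\sigma')=\sum_{n\geq1}\beta_0^{n-1}\!
  \sum_{\mathbf j\in[d^2]^n}\int_{\Delta_n}
  \bigl|c^\sigma_{\mathbf j}-c^{\sigma'}_{\mathbf j}\bigr|\,dt .
\]
It does not depend on the source. Its $n$th term is at most
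$2\beta_0^{n-1}(d^2b)^n/n!$, which is summable.

We claim that the decoders are totally bounded under $\dist$. With
$t_0=1-t_1-\dots-t_n$, each $c^\sigma_{\mathbf j}$ is holomorphic on
\[
  \{(t_1,\dots,t_n)\in\CC^n:\operatorname{Re}t_i>0
    \text{ for }0\leq i\leq n\},
\]
and by~\eqref{eq:holder} it is bounded there by $b^n$. Given a sequence of
decoders, Montel's theorem and a diagonal argument yield a subsequence along
which each of the countably many functions $c^\sigma_{\mathbf j}$ converges
pointwise in the interior of its simplex. By dominated convergence, this
subsequence is Cauchy for $\dist$. This proves the claim.

Choose as the list a finite set of decoders that is a net of radius
$\epsilon e^{-\beta_0b}$. By~\eqref{eq:Zseries},
$|Z_\sigma-Z_{\sigma'}|\leq\beta\dist(\sigma,\sigma')$. Both partition
functions are at least $e^{-\beta_0b}$, so the lemma follows.
\end{proof}

These three lemmas suffice to bound the dimension of $W$. The explicit
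memory bound needs one more, which is a thermal area law. For such laws for
purified Gibbs states, see Kuwahara, Alhambra and Anshu~\cite{KAA} and the
recent work~\cite{Area}. We prove the version we need, in which nothing is
assumed about $\tau$ or $\sigma_W$.

Regard an operator $\zeta$ on $A\ox W$ as a vector in $A\bar A\ox W\bar W$,
where bars denote conjugate spaces. For $q\geq1$, let $\sn{\zeta}{q}$ be the
$\ell_q$ norm of its Schmidt coefficients across this tensor product. This
is a Schatten norm of its coefficient matrix. In particular
$\sn{\zeta}{2}=\|\zeta\|_2$ and $\sn{F\ox G}{1}=\|F\|_2\|G\|_2$. The unit
vector $\xi=\sqrt{\omega^*}$ purifies $\omega^*$.

\begin{lemma}
  \label{lem:schmidt}
  If $\frac1p=\frac12+\frac1{4\log d}$, then $\sn{\xi}{p}\leq e^{2\beta b}$.
\end{lemma}
\begin{proof}
With $\pi=\tau\ox\sigma_W$, the series~\eqref{eq:dyson} gives
$\xi=Z_\sigma^{-1/2}\sum_n\zeta_n$, where
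\[
  \zeta_n=(\beta/2)^n\int_{\Delta_n}
          \pi^{t_0/2}V_\sigma\cdots V_\sigma\pi^{t_n/2}\,dt .
\]
By~\eqref{eq:holder}, $\sn{\zeta_n}{2}\leq(\beta b/2)^n/n!$. Expanding every
$V_\sigma$ writes the integrand as a sum of $d^{2n}$ product operators.
Applying~\eqref{eq:holder} to both factors of each gives
$\sn{\zeta_n}{1}\leq d^{2n}(\beta b/2)^n/n!$. For
$\vartheta=1/(2\log d)\in(0,1)$ we have
$\frac1p=\frac{1-\vartheta}2+\vartheta$, and so
\[
  \sn{\zeta_n}{p}\leq\sn{\zeta_n}{2}^{1-\vartheta}\,
  \sn{\zeta_n}{1}^{\vartheta}\leq\frac{(e\beta b/2)^n}{n!}.
\]
Sum over $n$, and use $Z_\sigma^{-1/2}\leq e^{\beta b/2}$ and $1+e<4$.
\end{proof}

We can now prove the fully quantum bound.

\begin{theorem}
  \label{thm:quantum}
  For all $d\geq2$, $R>0$ and $0<\delta\leq1$ there is a finite number
  $N(d,R,\delta)$ such that every state $\rho_{XY}$ with $\dim Y=d$,
  whatever the dimension of $X$, admits a channel $X\to W$ with
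  $\dim W\leq N(d,R,\delta)$ and
  \[
    I(YE:W)\leq R,\qquad I(Y:W)\geq I^q_{XY}(R)-\delta .
  \]
  Moreover, this channel can be chosen as a composition of two channels
  $X\to X'\to W$ with
  \[
    \log\dim X'\leq C\,\frac{R+1}{\delta}\,\log d\,\log\frac d\delta,
  \]
  where $C$ is an absolute constant.
\end{theorem}
\begin{proof}
Let $\epsilon\leq\frac12$ and $\beta_0=(R+1)/\epsilon$. We construct a
channel with loss $O(\epsilon)$, and at the end take $\epsilon$ to be a
small absolute multiple of $\delta$.

\emph{Step 1: the dimension of $W$.}
Choose an extension $\omega$ with $I(A:W)_\omega\leq R$ and
$I(Y:W)_\omega\geq I^q_{XY}(R)-\epsilon$, and restrict $W$ to the support of
$\omega_W$. Let $\sigma$ be the decoder from Lemma~\ref{lem:decoder}(ii), so
that $D(\omega\|\rho_A\ox\sigma_W)=I(A:W)_\omega\leq R$. Let $\sigma'$ be
its approximation from Lemma~\ref{lem:net}. Apply Lemma~\ref{lem:gibbs} to
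$\sigma'$ to obtain $\tau$, $\beta$ and $\omega^*$, and put
$D^*=D(\omega^*\|\rho_A\ox\sigma'_W)$.

We use~\eqref{eq:variational} for $\sigma$, then Lemma~\ref{lem:net}, and
then the equality case of~\eqref{eq:variational} for $\sigma'$:
\begin{align*}
  \beta\tr\omega V_\sigma-R
  &\leq\log Z_\sigma(\tau,\beta)+D(\rho_A\|\tau)\\
  &\leq\log Z_{\sigma'}(\tau,\beta)+D(\rho_A\|\tau)+\beta\epsilon\\
  &=\beta\tr\omega^*V_{\sigma'}-D^*+\beta\epsilon .
\end{align*}
Either $D^*=R$ or $\beta=\beta_0$, so $(R-D^*)/\beta\leq\epsilon$. It
follows that $\tr\omega^*V_{\sigma'}\geq\tr\omega V_\sigma-2\epsilon$. From
now on, $W$ denotes the system of $\sigma'$. By Lemma~\ref{lem:decoder},
\begin{equation}
  \label{eq:step1}
  I(Y:W)_{\omega^*}\geq I^q_{XY}(R)-5\epsilon,
\end{equation}
while $I(A:W)_{\omega^*}\leq D^*\leq R$. The dimension of $W$ is at most the
largest dimension $N_0$ in the list. This proves the first assertion.

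\emph{Step 2: the memory.}
Let $s_1\geq s_2\geq\dots$ be the Schmidt coefficients of
$\xi=\sqrt{\omega^*}$, padded with zeros. Put $\lambda=\beta_0b$,
$m=\lceil d^{16\lambda}\rceil$ and $u=(\sum_{i>m}s_i^2)^{1/2}$.
Lemma~\ref{lem:schmidt} gives $s_m\leq e^{2\lambda}m^{-1/p}$ and
$u^2\leq s_m^{2-p}e^{2\lambda p}$. Hence
\[
  u\leq e^{2\lambda}m^{-1/(4\log d)}\leq e^{-2\lambda}.
\]

The first channel applies the isometry $X\to\bar AW\bar W$ that takes $\psi$
to $\xi$, and discards $\bar A$. It then tests whether $W\bar W$ lies in the
span of the first $m$ Schmidt vectors, and outputs an orthogonal flag
$\bot$ if the test fails. Its output $X'$ has dimension at most $m+1$. The
second channel discards $\bar W$, or passes on the flag. If $u=0$, the
composition produces $\omega^*$ and no further estimate is needed.

Otherwise, write $\xi=\sqrt{1-u^2}\,\xi^0+u\,\xi^1$, where the unit vectors
$\xi^0$ and $\xi^1$ consist of the terms $i\leq m$ and $i>m$, respectively.
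Let $\omega^0$ and $\omega^1$ be their marginals on $AW$. The composition
produces the extension
\[
  \omega'=(1-u^2)\,\omega^0+u^2\,\omega^1_A\ox\proj{\bot}.
\]

\emph{Step 3: the cost of the truncation.}
Put $\Lambda=\log(1/u)$. Then $\Lambda\geq2\lambda$, so $\Lambda$ exceeds
each of $R$, $\log d$ and $1/\epsilon$. In particular,
\begin{equation}
  \label{eq:small}
  u\Lambda^2=\Lambda^2e^{-\Lambda}=O(1/\Lambda)=O(\epsilon).
\end{equation}
The trace distance between $\omega'$ and $\omega^*$ is at most $u+u^2$, and
their marginals on $Y$ agree. Their relevances therefore differ by at most
$g(2u)=O(u\Lambda)=O(\epsilon)$.

For the rate we need an estimate free of the dimensions of $A$ and $W$.
Write $I(\nu)=I(A:W)_\nu$. Mixing two states with weights $q$ and $1-q$
raises each entropy above its average by between $0$ and $h(q)$, so
\begin{multline}
  \label{eq:affine}
  \bigl|I\bigl(q\nu+(1-q)\nu'\bigr)-qI(\nu)-(1-q)I(\nu')\bigr|\\
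  \leq2h(q).
\end{multline}
The entanglement entropy of $\xi^1$ is at most its R\'enyi entropy of order
$p/2<1$. By Lemma~\ref{lem:schmidt}, the latter is at most
$4\log d\,\log(e^{2\lambda}/u)\leq8\Lambda^2$. Thus
$I(\omega^1)\leq16\Lambda^2$. Next, from
\[
  \proj{\xi-u\xi^1}\leq(1+u)\bigl(\proj{\xi}+u\proj{\xi^1}\bigr)
\]
we obtain, by a partial trace,
\[
  \mu:=\frac{\omega^*+u\,\omega^1}{1+u}\geq\frac{1-u}{1+u}\,\omega^0 .
\]
So $\mu$ is also a mixture in which $\omega^0$ has weight $\frac{1-u}{1+u}$.
Applying~\eqref{eq:affine} to both decompositions of $\mu$ gives
\[
  \frac{1-u}{1+u}\,I(\omega^0)\leq R+16u\Lambda^2+O(u\Lambda).
\]
Also $I(\omega')\leq I(\omega^0)+2h(u^2)$ by~\eqref{eq:affine}. Using
$R\leq\Lambda$ and~\eqref{eq:small}, we conclude that
$R':=I(\omega')\leq R+O(\epsilon)$.

If $R'>R$, let the second channel replace its output by another orthogonal
flag with probability $1-R/R'$, independently of the input. This multiplies
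rate and relevance by $R/R'$. The rate becomes $R$, and the relevance, which
is at most $R'$, drops by at most $R'-R=O(\epsilon)$.

Together with~\eqref{eq:step1}, the total loss is $O(\epsilon)$. We have
$\dim W\leq N_0+2$ and $\log\dim X'=O(\beta_0b\log d)$. Choosing $\epsilon$
as announced gives the theorem.
\end{proof}

The dependence on the rate cannot be dropped, and it must be at least
exponential. To see this we use the following case
of~\cite[Thm.~1]{WCDHW}. There is $c_0>0$ such that, for all large $n$, some
state $\rho'$ on $\CC^n\ox\CC^2$ loses at least $c_0$ of its mutual
information under every channel on $\CC^n$ with output dimension at most
$n/2$.

\begin{proposition}
  \label{prop:lower}
  There is $c>0$ such that, for all $R\geq1$ and $0<\delta\leq c$, some
  source with $d=2$ has the following property. Every channel $X\to X'$
  with $I(Y:X')\geq I^q_{XY}(R)-\delta$, whatever its rate, has
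  $\log\dim X'\geq cR/\delta$.
\end{proposition}
\begin{proof}
Put $\eta=2\delta/c_0$ and $n=\lfloor e^{R/(4\eta)}\rfloor$. If $c$ is small
enough, then $\eta<1$, $h(\eta)\leq\frac14$, and $\rho'$ exists for this
$n$. Add a basis vector $|0\rangle$ to $\CC^n$, and set
\[
  \rho_{XY}=(1-\eta)\proj{0}\ox\rho'_Y+\eta\,\rho' .
\]
The identity channel has rate $2H(X)\leq2h(\eta)+2\eta\log n\leq R$. Hence
$I^q_{XY}(R)=I(X:Y)_\rho=\eta I(X:Y)_{\rho'}$. Mutual information is convex
on states with a fixed marginal on $Y$, so every channel satisfies
$I(Y:X')_\rho\leq\eta I(Y:X')_{\rho'}$. If $\dim X'\leq n/2$, the loss is
therefore at least $\eta c_0=2\delta$. Finally, $\log(n/2)\geq cR/\delta$
when $c$ is small enough.
\end{proof}

By data processing, this lower bound applies to both $X'$ and $W$ in
Theorem~\ref{thm:quantum}. With a binary label and a fixed rate, quantum
data can thus require a dimension exponential in $1/\delta$, whereas
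$O(\delta^{-1/2})$ letters suffice for classical data~\cite{KT}.

\section{Conclusion}
We asked how large a nearly optimal representation must be when its rate is
given. For classical data, the exponential dependence on the number of
labels in~\cite{HW} becomes polynomial, with the exact exponent
$R/\delta-1$. For quantum data, a dimension bound independent of the size of
the data exists at every rate. This answers the question of~\cite{HW} for
approximate optimization, with a dependence on the rate that the examples
of~\cite{WCDHW} make unavoidable.

Two problems remain open. The proof of Lemma~\ref{lem:net} does not reveal
the dimensions of the decoders in the list, and we do not claim that
$N(d,R,\delta)$ is computable. For the memory $X'$, it remains to decide
whether the factor $\log(d/\delta)$ in Theorem~\ref{thm:quantum} can be
removed. This would make the memory dimension polynomial in $d$, as in the
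classical case, and would match Proposition~\ref{prop:lower}.

\end{document}
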